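# Time and Energy Limits in Asynchronous Federated Learning: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The tension between wall-clock time and energy in asynchronous federated learning has so far been studied through upper bounds for particular algorithms. Such bounds cannot tell which costs are unavoidable.

We determine, up to a universal constant in the accuracy, every combination of a deadline and per-client gradient budgets that suffices to find an $\epsilon$-stationary point. The result covers arbitrary fixed computation and communication times, every noise level, every level of data heterogeneity, and all randomized algorithms. No logarithmic factor is lost.

The optimal time and the optimal energy follow in closed form. Each can be $n$ times smaller than the known guarantees, where $n$ is the number of clients. Moreover, when the data heterogeneity exceeds the target accuracy, a single algorithm attains both optima up to constants. An unbounded time–energy trade-off can occur only for nearly homogeneous data.

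## 1 Introduction

In asynchronous federated learning (FL), a central server (CS) collects stochastic gradients from clients that differ in data, speed and power consumption. Alahyane, Comte and Jonckheere [1] model `Generalized AsyncSGD` as a queueing network and bound the time and energy it needs to reach accuracy $\epsilon$. The two bounds are minimized by different routing and concurrency parameters, which leads them to a Pareto frontier.

That frontier describes one upper bound for one algorithm. We ask what the best algorithm can achieve on the same system.

Time and energy both restrict how many gradients each client contributes, and so do batteries and server capacity. We therefore solve a more general problem: given a deadline $T$ and a budget $N_i$ for each client $i$, decide whether accuracy $\epsilon$ is attainable.

### 1.1 Contributions

- **The feasibility region.** Four explicit inequalities are necessary and sufficient, up to a universal constant in $\epsilon$ (Theorem 2).
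- **Optimal time and energy.** We obtain closed forms for both (Corollaries 3 and 4). They depend on the ranks of the clients as well as on their costs.
- **Existence of the trade-off.** For heterogeneous data, the coordinatewise minimum of two feasible allocations is feasible up to a constant. Time and energy can therefore be minimized together (Theorem 5). This fails for homogeneous data.
- **Random service times.** In the exponential model of [1], the energy formula is unchanged. So is the time formula when the gradients are noisy and $\epsilon$ is small (Proposition 6).

### 1.2 Related Work

#### 1.2.1 Asynchronous FL

`AsyncSGD` with client-side queues is analyzed in [2], and non-uniform routing is introduced in [3]. These works, like [1], assume smooth local objectives and bounded gradient dissimilarity. We use the same two assumptions.

#### 1.2.2 Wall-Clock Time Analysis

Tyurin and Richtárik [4] find the optimal time of zero-respecting algorithms in two extreme cases. In the first, all clients have the same objective. In the second, the local objectives are arbitrary and only their average is smooth. The optimal time is then of order
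$$\frac{L\Delta}{\epsilon}\Big(\tau_{\max}+\tau_{\rm avg}\frac{\sigma^2}{n\epsilon}\Big),\tag{1}$$
where $\tau_i$ is the computation time of client $i$. `Malenia SGD` [4] attains (1), and `Ringleader ASGD` [5] attains it asynchronously under a stronger smoothness assumption. Tyurin [6] studies the difficulty of bridging the two cases. The lower bound behind (1) does not apply when every local objective is $L$-smooth.

#### 1.2.3 Energy and Sample Complexity

Energy analyses such as [1, 7] optimize the parameters of a given algorithm. Lower bounds are available for the total number of gradients. It is of order $\sigma^2L\Delta/\epsilon^2$ for noisy gradients [8]. For exact gradients of $n$ individually smooth functions it is of order $n+\sqrt n\,L\Delta/\epsilon$, by the upper bound of [9] and the recent lower bound of Peng, Tang and Jia [10].

#### 1.2.4 Synthesis and Limitations of Prior Work

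To our knowledge, no earlier result characterizes arbitrary budgets and deadlines. The main obstacle is that clients work on many time scales, and treating the scales separately loses logarithmic factors. Our algorithm makes errors from different scales almost orthogonal. Our hard instance makes all scales act at once.

Several ingredients are borrowed. The algorithm uses gradient differences [9, 11], linear weight prediction [12], error feedback [13], and Tukey's "twicing" of a smoother [14]. The lower bound uses hidden directions and a soft projection, following [15], and Bernoulli-masked gradients, following [8].

### 1.3 Notations

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only. We write $a_{(1)}\ge a_{(2)}\ge\cdots$ for the decreasing rearrangement of a vector $a$, and $\wedge$ for the coordinatewise minimum. Powers of two may have negative exponents.

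## 2 System Model and Learning Mechanism

### 2.1 Problem Setup and Data Model

The objective is $f=\frac1n\sum_{i=1}^n f_i$, on a Euclidean space of arbitrary finite dimension. A *task* asks a client $i$ for a stochastic gradient $g_i(x,\zeta)$, computed with a fresh independent sample $\zeta$. We assume, for all $i$ and $x$:

- **A1.** $f(x_0)-\inf f\le\Delta$, where $x_0$ is the starting point.
- **A2.** $\nabla f_i$ is $L$-Lipschitz.
- **A3.** $\mathbb E\,g_i(x,\zeta)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.
- **A4.** $\|\nabla f_i(x)-\nabla f(x)\|\le M$, where $M\in[0,\infty]$.

These are Assumptions A1–A4 of [1]. We do not assume bounded gradients.

### 2.2 Computation and Communication Model

As in [1], a task crosses an infinite-server downlink, a first-in-first-out computation queue and an infinite-server uplink. Until Section 6, the three service times are fixed. For client $i$, let $\tau_i>0$ be the computation time, $\ell_i\ge\tau_i$ the sum of the three service times, and $\mathcal E_i>0$ the energy per task.

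An *algorithm* may send any point to any client at any time. Its decisions may depend on the parameters, on the answers received so far, and on private randomness. It *respects* $(N,T)\in(0,\infty)^{n+1}$ if it outputs a point $\hat x$ by time $T$ and sends at most $N_i$ tasks to client $i$ in expectation. Define
$$\mathrm{err}(N,T)=\inf_{\text{algorithms respecting }(N,T)}\ \ \sup_{\text{instances satisfying A1–A4}}\mathbb E\|\nabla f(\hat x)\|^2 .$$
The *effective budget* of client $i$ is $\bar N_i=\min\{N_i,T/\tau_i\}$.

### 2.3 Algorithm

The following method, `Tracking AsyncSGD`, attains our bounds for heterogeneous data. Its parameters are specified in Section B.2.

The CS works in rounds of equal duration. It keeps $x_k=x_0$ during warm-up rounds $k\le0$, and sets $x_{k+1}=x_k-(\eta/L)\hat g_k$ for $0\le k<K$. It outputs one of $x_0,\dots,x_{K-1}$ uniformly at random. The estimate $\hat g_k$ is built in three steps from a set $\mathcal S$ of participating clients.

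**Prediction.** Client $i$ has an even lag $d_i$. Let $\hat x_{i,k}=2x_{k-d_i}-x_{k-2d_i}$ and
$$\psi_{i,k}=\nabla f_i(\hat x_{i,k})+\nabla f_i(x_{k-d_i})-\nabla f_i(\hat x_{i,k-d_i}).$$
The three points are known $d_i$ rounds in advance. An unbiased *sample* of $\psi_{i,k}$ costs three tasks and has variance at most $3\sigma^2$.

**Sampling.** Client $i$ has a sampling period $H_i$, which is a power of two. If $H_i\le1$, let $\tilde\psi_{i,k}$ be the average of $1/H_i$ samples. Otherwise the client has two more powers of two $1\le b_i\le B_i\le H_i$, and rounds are classified as follows.

| Round $k$ | Type | Parent $k'$ | Selection probability $\pi_k$ |
|---|---|---|---|
| multiple of $B_i$ | root | none | $B_i/H_i$ |
| other multiple of $b_i$ | branch | $k-b_i$ | $b_i/H_i$ |
| any other round | leaf | last multiple of $b_i$ | $1/H_i$ |

If round $k$ is selected, let $X_{i,k}$ be $\pi_k^{-1}$ times the difference of fresh samples of $\psi_{i,k}$ and $\psi_{i,k'}$. Otherwise let $X_{i,k}=0$. Set $\tilde\psi_{i,k}=\tilde\psi_{i,k'}+X_{i,k}$. For roots, all terms involving $k'$ are omitted.

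Rounds are handled in *batches* of $d_i/2$, and the tasks of a batch are sent $d_i/2$ rounds before it begins. When $H_i\ge2$, each batch is cut greedily into *groups* of total probability at most one. In each group, independently, at most one round is selected, with the probabilities above.

**Filtering.** Let $\mathsf A_i$ be the moving average over the last $r_i$ rounds, including the current one. Then
$$\hat g=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}(2\mathsf A_i-\mathsf A_i^2)\tilde\psi_i .$$

## 3 Feasibility Region

### 3.1 Effective Latency

Given a set of clients, let $n_g$ be the number of them with $2^g\le\ell_i<2^{g+1}$, and let $c_g=2^gn_g/n$. For a finite interval $I$ of integers, write $\mathrm{len}(I)=\max I-\min I$. The *effective latency* of the set is
$$\Phi=\max_{\mathcal I}\ \min_{I\in\mathcal I}\Big(\sum_{g\in I}c_g^2\Big)^{1/2},\tag{2}$$
where $\mathcal I$ ranges over finite families of disjoint intervals with $\sum_{I\in\mathcal I}4^{-\mathrm{len}(I)}\ge1$. This quantity is always close to a simpler one.

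**Proposition 1.** *Let $\Phi_0=\max_gc_g$. Then $\Phi_0\asymp\max_kk\ell_{(k)}/n$ and*
$$\Phi_0\le\Phi\lesssim\Phi_0\sqrt{\log\log(16n)}.$$
*The upper bound is attained, up to a constant, when $\ell_k=n/k$ and $n$ is a power of two.*

*Proof.* See Section A. ∎

### 3.2 Budgets and Deadlines that Achieve $\epsilon$-Accuracy

Define
$$K_\epsilon=\frac{L\Delta}\epsilon,\qquad\sigma_\epsilon=\frac\sigma{\sqrt\epsilon},\qquad M_\epsilon=\frac M{\sqrt\epsilon},\qquad k_\epsilon=\min\Big\{n,\Big\lfloor\frac n{M_\epsilon}\Big\rfloor\Big\},\qquad h_i=\frac{K_\epsilon}{\bar N_i}.$$
Thus $h_i$ is the number of descent steps per gradient of client $i$, and $k_\epsilon$ is the number of clients that can be ignored. Let $\Phi_\epsilon$ be the effective latency after removing the $k_\epsilon$ clients with the largest $\ell_i$. Consider the conditions
$$\sum_{i:\ K_\epsilon\ell_i\le T}1/h_i\ \ge\ 1+\sigma_\epsilon^2,\tag{C1}$$
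$$\sum_{k>k_\epsilon}h_{(k)}\min\{h_{(k)},M_\epsilon\}\ \le\ n^2,\tag{C2}$$
$$\sum_{k>k_\epsilon}k^{1/3}\big(\sigma_\epsilon^2h_{(k)}\big)^{2/3}\ \le\ n^2,\tag{C3}$$
$$K_\epsilon\Phi_\epsilon\ \le\ T.\tag{C4}$$

**Theorem 2.** *There is a universal constant $C$ such that the following holds whenever $K_\epsilon\ge C(1+\min\{n,M_\epsilon\})$.*

1. *If (C1)–(C4) hold, then $\mathrm{err}(N,T)\le C\epsilon$. When $M_\epsilon\ge C$, condition (C1) may be omitted.*
2. *If any of (C1)–(C4) fails, then $\mathrm{err}(N,T)\ge\epsilon/C$.*

*Proof.* See Sections B and C. ∎

**Analysis.** The hypothesis on $K_\epsilon$ holds for all small $\epsilon$, and it makes initialization costs negligible. Condition (C1) asks for enough timely gradients in total. It is the only condition left when $M^2\le\epsilon$. Conditions (C2), (C3) and (C4) control the errors due to infrequent sampling, noise and latency, respectively.

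With equal budgets and a long deadline, the total number of gradients needed is of order $K_\epsilon(1+\sigma_\epsilon^2+\min\{\sqrt n,M_\epsilon\})$. This special case agrees with the bounds of [8] and [10].

## 4 Clock-Time Complexity

### 4.1 Time to Achieve $\epsilon$-Accuracy

Let $T^*$ and $E^*$ be the infima of $T$ and of $\sum_i\mathcal E_iN_i$ over all pairs with $\mathrm{err}(N,T)\le\epsilon$. For a large universal constant $C'$, the closed forms below assume
$$K_\epsilon\ge C'n\quad\text{and}\quad M_\epsilon\ge C'n.\tag{3}$$
For any fixed system with $M>0$, including $M=\infty$, this holds for all small $\epsilon$.

**Corollary 3.** *Under (3), with $\Phi$ the effective latency of all $n$ clients,*
$$T^*\asymp\frac{L\Delta}\epsilon\,\Phi+\frac{\sigma^2L\Delta}{n^3\epsilon^2}\Big(\sum_{k=1}^nk^{1/3}\tau_{(k)}^{2/3}\Big)^{3/2}.$$

*Proof.* See Section D. ∎

### 4.2 Discussion

Take $\ell_i=\tau_i$. If one client needs time $n^2$ and all others need time $1$, both terms are $n$ times smaller than those in (1).

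If instead $\tau_k=n/k$ and $\sigma=0$, the slowest client needs time $n$ and the average client needs time of order $\log n$. The optimal time is then of order $K_\epsilon\sqrt{\log\log n}$. The iterated logarithm is thus part of the answer.

## 5 Energy Complexity

### 5.1 Energy to Achieve $\epsilon$-Accuracy

**Corollary 4.** *Under (3),*
$$E^*\asymp\frac{L\Delta}{n\epsilon}\Big(\sum_{i=1}^n\mathcal E_i^{2/3}\Big)^{3/2}+\frac{\sigma^2L\Delta}{n^3\epsilon^2}\Big(\sum_{k=1}^nk^{1/5}\mathcal E_{(k)}^{2/5}\Big)^{5/2}.$$

*Proof.* See Section D. ∎

When noise dominates, the $k$-th most expensive client should receive a share of tasks proportional to $k^{1/5}\mathcal E_{(k)}^{-3/5}$.

In [1], the share is proportional to $\mathcal E_i^{-1/2}$, and the leading term is of order $(\sigma^2+M^2)L\Delta(\sum_i\sqrt{\mathcal E_i})^2/(n\epsilon)^2$. The optimal energy does not contain $M$. Its noise term is never larger, by Hölder's inequality, and it is $n$ times smaller when one client dominates the sums.

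### 5.2 Energy–Latency Trade-off

**Theorem 5.** *There is a universal constant $C'$ such that, if $M_\epsilon\ge C'$ and $K_\epsilon\ge C'(1+\min\{n,M_\epsilon\})$, then*
$$\mathrm{err}(N,T)\le\epsilon\ \text{ and }\ \mathrm{err}(N',T')\le\epsilon\quad\Longrightarrow\quad\mathrm{err}(N\wedge N',T\wedge T')\le C'\epsilon .$$
*In particular, under (3), one algorithm reaches accuracy $\epsilon$ in time $O(T^*)$ with expected energy $O(E^*)$.*

*Proof.* See Section D. ∎

Heterogeneity is necessary here. Take $M=0$ and two clients with $\ell=\tau=(1,a)$ and $\mathcal E=(a,1)$. Each of $T^*$ and $E^*$ is $O(S)$, where $S=K_\epsilon(1+\sigma_\epsilon^2)$. But (C1) forces $\bar N_1+\bar N_2\gtrsim S$, so every algorithm spends either time or energy of order at least $aS$.

With homogeneous data, clients can replace each other, and the CS must choose between fast ones and cheap ones. With heterogeneous data nearly all of them are needed, so that choice disappears.

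## 6 Incorporating Random Service Times

We now let the service times be independent exponential variables with the same means, as in [1]. The deadline $T$ bounds the expected running time, and $\mathcal E_i$ is the mean energy per task.

**Proposition 6.** *In this model, under the hypothesis of Theorem 2, conditions (C2) and (C3) remain necessary. If $M_\epsilon\ge C$, then (C2)–(C4) remain sufficient after replacing $\ell_i$ by $\ell_i(1+\log(n\ell_i/\tau_i))$. Both statements hold up to a universal constant in $\epsilon$.*

*Proof.* See Section E. ∎

Corollary 4 therefore holds unchanged. For a fixed system with $\sigma,M>0$ and all small $\epsilon$, the latency term is negligible. Corollary 3 and the simultaneous optimality in Theorem 5 then hold as well.

## 7 Conclusion

Four inequalities describe which deadlines and budgets suffice for nonconvex asynchronous FL. They show that, for heterogeneous data, time and energy conflict by at most a constant factor. Such factors can still matter in practice, as the experiments of [1] show.

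Our constants are large, and the algorithm needs the problem parameters and stores past iterates. The model excludes local steps and the reuse of one data sample at several points. The exact latency condition for random service times remains open.

---

# Supplementary Materials

## A Proof of Proposition 1

If $n_g>0$ and exactly $k$ clients have $\ell_i\ge2^g$, then $c_g\le k\ell_{(k)}/n$. Conversely, if $2^g\le\ell_{(k)}<2^{g+1}$, then
$$k\le\sum_{g'\ge g}n_{g'}\le2n\Phi_0/2^g\le4n\Phi_0/\ell_{(k)}.$$
A single one-point interval is admissible in (2), so $\Phi\ge\Phi_0$.

We have $c_g\le\min\{2^g,\Phi_0\}$, and $c_g=0$ when $2^g>n\Phi_0$. Hence $\sum_gc_g^2\lesssim\Phi_0^2\log(2n)$, and an optimal family has $O(\log(2n))$ intervals. One of them satisfies $4^{\mathrm{len}(I)}\lesssim\log(2n)$. The upper bound follows from $\Phi^2\le(\mathrm{len}(I)+1)\Phi_0^2$.

For $\ell_k=n/k$, we have $\Phi_0=1$ and $c_g=1/2$ for $0\le g<\log_2n$. Cutting this range into intervals of $\lceil\frac14\log_2\log_2n\rceil$ integers gives an admissible family for large $n$. ∎

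## B Proof of Theorem 2, Part 1

Replacing $f(x)$ by $(L/\epsilon)f(\sqrt\epsilon\,x/L)$, we may assume $L=\epsilon=1$. Then $\Delta=K_\epsilon$, $\sigma=\sigma_\epsilon$ and $M=M_\epsilon$. Let $\mu=\min\{n,M\}$.

For $K$ steps of size $\eta\le1$, define the sums over $0\le k<K$
$$G=\sum_k\|\nabla f(x_k)\|^2,\qquad\mathrm{Err}=\sum_k\|\hat g_k-\nabla f(x_k)\|^2,\qquad V=\sum_k\|x_{k+1}-x_k\|^2.$$
Smoothness gives $f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2+\frac\eta2\|\hat g_k-\nabla f(x_k)\|^2$. Therefore
$$G\le2K_\epsilon/\eta+\mathrm{Err},\qquad V\le2\eta^2(G+\mathrm{Err}).\tag{4}$$
Let $M_0\ge8$ be a universal constant, chosen in Section B.5.

### B.1 The Case $M<M_0$

Run $\lfloor K_\epsilon/4\rfloor$ steps of minibatch SGD with $\eta=1$ and batch size $\lceil1+\sigma^2\rceil$. Split each batch among the clients appearing in (C1), in proportion to $\bar N_i$. Use unbiased random rounding that preserves the total.

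By (C1), the mean share of client $i$ is at most $2\bar N_i/K_\epsilon$. A step thus lasts at most $\max_i(\ell_i+2\tau_i\bar N_i/K_\epsilon)\le3T/K_\epsilon$, and $(N,T)$ is respected. The mean squared gradient error is at most $M^2+1$ per step, so (4) proves the claim.

From now on $M\ge M_0$, and we do not use (C1).

### B.2 Parameters and Feasibility

Let $K=\lceil K_\epsilon\rceil$. Rounds last $\delta=T/(2K)$, and round $-K$ starts at time zero. Let $\kappa$ be the smallest power of two that is at least $4000/\delta$. By (C4), $\kappa\Phi_\epsilon\lesssim1$.

Rank the clients by decreasing $h_i$. For a client $i$ of rank $k$ with $2^g\le\ell_i<2^{g+1}$, choose:

- $d_i=\max\{2,\kappa2^g\}$, so that $\ell_i\le d_i\delta/2000$;
- $H_i$, the smallest power of two that is at least $2000K/\bar N_i$, so that $H_i\asymp h_i$ and $\tau_i/H_i\le\delta/1000$;
- $B_i$, the largest power of two that is at most $\min\{H_i,M\}$;
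- $b_i$, the largest power of two that is at most $\min\{B_i,\max\{1,\sigma\}\}$;
- $r_i=\max\{1,\lceil(\sigma^2h_i/k)^{1/3}\rceil\}$, which is nonincreasing in $k$.

Summing over ranks $k>k_\epsilon$, conditions (C2) and (C3) give
$$\sum H_iB_i\lesssim n^2,\qquad\sum\sigma^2H_i/r_i\lesssim n^2,\qquad\sum k\,r_{(k)}^2\lesssim n^2.\tag{5}$$

Discard the clients of rank at most $2k_\epsilon$, the $k_\epsilon$ clients with the largest $\ell_i$, and any other client with $d_i>C_1\mu$. Since $n_g\le n\Phi_\epsilon2^{-g}$, the last set has fewer than $n/\mu$ members for a suitable universal $C_1$. In particular, it is empty if $\mu=n$.

Let $\mathcal S$ consist of the remaining clients. At most $4n/M\le n/2$ clients were discarded, so A4 gives
$$\Big\|\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\nabla f_i(x)-\nabla f(x)\Big\|\le8.\tag{6}$$

For $i\in\mathcal S$ we have $d_i,B_i,r_i\lesssim\mu$. Indeed, $B_i\le M$ and $B_i^2\le H_iB_i\lesssim n^2$. Also, (5) gives $r_{(k)}\lesssim n/k\le\mu$ for $k>2k_\epsilon$.

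Start the estimates of client $i$ at round $-2r_i$, rounded down to a multiple of $B_i$ when $H_i\ge2$. The warm-up then takes $O(\mu)\le K$ rounds.

Suppose $H_i\ge2$. The probabilities in a batch sum to at most $3d_i/(2H_i)+2$, so there are at most $3d_i/H_i+5$ groups. The batch therefore has $q\le18d_i/H_i+30$ tasks. This bound also holds when $H_i\le1$, and it implies
$$q\tau_i\le d_i\delta/16.\tag{7}$$
Each batch thus returns within $\ell_i+q\tau_i\le d_i\delta/2$, before it is needed and before the next one is sent. Client $i$ receives at most $54K/H_i\le N_i$ tasks in expectation. Hence $(N,T)$ is respected.

### B.3 Bias

Extend $(x_k)$ to $\mathbb Z$ by keeping it constant after round $K$. Norms and inner products of sequences are taken in $\ell^2$. Let $\mathsf S$ be the delay by one round, and let $\partial=1-\mathsf S$.

Set $e_i=\nabla f_i(x)-\nabla f_i(\hat x_i)$. Then
$$\nabla f_i(x)-(2\mathsf A_i-\mathsf A_i^2)\psi_i=(1-\mathsf S^{d_i})e_i+(1-\mathsf A_i)^2\psi_i,$$
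and A2 gives
$$\|e_i\|\le\|(1-\mathsf S^{d_i})^2x\|,\qquad\|\partial e_i\|\le4\sqrt V,\qquad\|\partial\psi_i\|\le7\sqrt V.$$
At frequency $\omega$, write $\lambda=|1-e^{\mathrm i\omega}|$.

**Step 1: Filtering.** The Fourier multiplier of $1-\mathsf A_i$ has modulus at most $\min\{2,r_i\lambda\}$. So $(1-\mathsf A_i)^2\psi_i$ is obtained from $\partial\psi_i$ by a multiplier of modulus at most $\min\{4/\lambda,r_i^2\lambda\}$. For two clients $i$ and $j$, the product of these bounds is at most $4\min\{r_i,r_j\}^2$. By Plancherel's identity and (5),
$$\Big\|\frac1n\sum_{i\in\mathcal S}(1-\mathsf A_i)^2\psi_i\Big\|^2\lesssim\frac V{n^2}\sum_{i,j\in\mathcal S}\min\{r_i,r_j\}^2\lesssim V.\tag{8}$$

**Step 2: Prediction.** We claim that
$$\Big\|\frac1n\sum_{i\in\mathcal S}(1-\mathsf S^{d_i})e_i\Big\|^2\lesssim V.\tag{9}$$
Clients with $d_i=2$ contribute $O(V)$. Group the others by their lag $d_g=\kappa2^g$. Let $E_g$ be $1/n$ times the sum of the $e_i$ with lag $d_g$, and let $v_g=\|(1-\mathsf S^{d_g})^2x\|/d_g$.

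The multiplier taking $\partial x$ to $(1-\mathsf S^{d_g})^2x/d_g$ has modulus at most $\min\{d_g\lambda,4/(d_g\lambda)\}$. The lags are distinct powers of two, so $\sum_gv_g^2\lesssim V$. Moreover,
$$\|E_g\|\le\kappa c_gv_g,\qquad\|\partial E_g\|\le4\kappa c_g\sqrt V/d_g,$$
where the $c_g$ are those defining $\Phi_\epsilon$. For $g\le g'$, moving $1-\mathsf S^{d_g}$ across the inner product gives
$$\big|\langle(1-\mathsf S^{d_g})E_g,(1-\mathsf S^{d_{g'}})E_{g'}\rangle\big|\le\|E_g\|\min\{4\|E_{g'}\|,2d_g\|\partial E_{g'}\|\}\lesssim\kappa^2c_gc_{g'}v_g\min\{v_{g'},2^{g-g'}\sqrt V\}.$$

Cut the range of $g$ into consecutive intervals $I_1,\dots,I_J$, closing an interval as soon as its sum of $c_g^2$ exceeds $\Phi_\epsilon^2$. Each sum is at most $2\Phi_\epsilon^2$, because $c_g\le\Phi_\epsilon$. By (2), we have $\sum_{j<J}4^{-\mathrm{len}(I_j)}<1$.

Let $\Sigma_j=\sum_{g\in I_j}c_gv_g$. Cauchy–Schwarz gives $\sum_j\Sigma_j^2\lesssim\Phi_\epsilon^2V$. Pairs $(g,g')$ in equal or adjacent intervals therefore contribute $O(\kappa^2\Phi_\epsilon^2V)$.

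For every other pair with $g\in I_j$, we have $g'-g>\mathrm{len}(I_{j+1})$. These pairs contribute at most a constant times
$$\kappa^2\Phi_\epsilon\sqrt V\sum_{j\le J-2}\Sigma_j2^{-\mathrm{len}(I_{j+1})}\lesssim\kappa^2\Phi_\epsilon^2V,$$
again by Cauchy–Schwarz. Since $\kappa\Phi_\epsilon\lesssim1$, this proves (9).

### B.4 Variance

We now bound $\frac1n\sum_{i\in\mathcal S}(2\mathsf A_i-\mathsf A_i^2)(\tilde\psi_i-\psi_i)$ on rounds $0,\dots,K-1$.

Regard the selections and data samples of a batch as drawn when it is sent. Its query points are already determined at that time. The contributions of all groups of all clients are thus martingale differences, and their expected squared norms add. Within a group at most one $X_{i,k}$ is nonzero, so its uncentered second moment has no cross terms.

Fix a client and omit its index. The filter has $\ell^1$ norm at most $3$ and squared $\ell^2$ norm at most $9/r$. A term that enters $\tilde\psi$ in $p$ rounds therefore has its second moment multiplied by at most $9\min\{p,p^2/r\}$.

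If $H\le1$, the client contributes $O(K\sigma^2H/r)$. Otherwise there are three contributions, each understood in expectation.

- **Leaves** have $p=1$, and they exist only if $b\le\sigma$. They contribute $O\big(\frac Hr(\sigma^2K+b^2V)\big)=O\big(\frac{\sigma^2H}r(K+V)\big)$.
- **Branches** have $p\le B$, and they exist only if $b>\sigma/2$. They contribute $O\big(\frac{HB}b(\sigma^2K/b+bV)\big)=O(HB(K+V))$.
- **Roots** have $p\le B$. Their gradient noise contributes $O(K\sigma^2H/r)$. If $B=H$, every root is selected and there is no further variance. Otherwise $B>M/2$, and we must add $O(H\sum_{\rm roots}\|\psi_k\|^2)$.

To bound the last sum, compare each root with the $B$ rounds ending at it:
$$\sum_{\rm roots}\|\psi_k\|^2\lesssim\frac1B\sum_{-O(\mu)\le k<K}\|\psi_k\|^2+BV\lesssim\frac{M^2(K+V)+G}B+BV.$$
Here we used A4, the bound $\|\nabla f(x_0)\|^2\le2K$, and $\|e_i\|\le2d_i\sqrt V\lesssim M\sqrt V$. The additional term is thus $O(HB(K+V+G/M^2))$.

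### B.5 Conclusion

Summing over clients with (5), and adding (6), (8) and (9), gives
$$\mathbb E\,\mathrm{Err}\lesssim K+\mathbb EV+\mathbb EG/M^2 .$$
All terms are finite, and the implied constant does not depend on $\eta$ or $M_0$. Insert (4), and choose universal constants $\eta$ small and $M_0$ large enough to absorb $\mathbb E\,\mathrm{Err}$ from the right-hand side. We obtain $\mathbb E\,\mathrm{Err}\lesssim K$, and hence $\mathbb EG\lesssim K$. ∎

## C Proof of Theorem 2, Part 2

Let $\beta\ge100$ be a large universal constant, and rescale so that $L=1$ and $\epsilon=\beta$. In these units,
$$K:=\Delta=\beta K_\epsilon,\qquad\sigma=\sqrt\beta\,\sigma_\epsilon,\qquad M=\sqrt\beta\,M_\epsilon,\qquad\mu:=\min\{n,M\}\le K.$$
We will force $\mathbb E\|\nabla f(\hat x)\|^2\gtrsim1$. It is enough to satisfy A1–A4 up to a universal factor, since all functions can be divided by that factor.

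The instance has a visible clock coordinate $s$. Hidden coordinates called *blocks* are laid along the clock on several parallel tracks. Only the clients of a track can reveal its blocks, and only after further hidden coordinates, called *keys*, have been set. The gradient stays large until many blocks are known.

### C.1 The Hard Function

A *design* is a set of clients with amplitudes $a_i>0$, partitioned in two ways: into *tracks* $\alpha$ with periods $r_\alpha$, and into *classes* $g$ with periods $\rho_g$. Write
$$A_\alpha=\sum_{i\in\alpha}a_i,\qquad w_g^2=\sum_{i\in g}a_iA_{\alpha(i)}.$$
For every client $i$, with track $\alpha$ and class $g$, we require
$$\sum_{\alpha'}A_{\alpha'}^2=1,\qquad1\le r_\alpha\le\rho_g\le K,\qquad na_i\le\min\{r_\alpha,w_g\rho_g\}.\tag{10}$$
Note that $\sum_gw_g^2=1$.

Fix a smooth nondecreasing function $\Gamma$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth nondecreasing $\Psi\ge0$ whose derivative is compactly supported and equals $1$ on $[-2,2]$. Let $\chi(u)=\int_0^{-u}\Gamma$ and $m_0(s)=1-\Gamma(s+1)$.

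Set $Q=\lceil8\sum_iN_i\rceil$ and $Z=1+4KQ$. The hidden coordinates are the blocks $z_{\alpha,j}$, for $0\le j\le\lceil Z/r_\alpha\rceil$, and the keys $y_{g,k}$, for $0\le k\le Z/\rho_g+1$. Define
$$\Omega_{\alpha,j}(s)=\Gamma\big(\tfrac s{r_\alpha}-j+2\big)-\Gamma\big(\tfrac s{r_\alpha}-j+1\big),\qquad\tilde\Omega_{g,k}(s)=\Gamma\big(\tfrac s{\rho_g}-k+3\big)-\Gamma\big(\tfrac s{\rho_g}-k-1\big).$$
These functions vanish, with all their derivatives, outside the respective *windows* $((j-1)r_\alpha,(j+1)r_\alpha)$ and $((k-2)\rho_g,(k+3)\rho_g)$. On $[0,Z]$ we have $\sum_j\Omega_{\alpha,j}=1$.

For client $i$, the key of block $(\alpha,j)$ is $y_{g,k}$ with $k=\lfloor jr_\alpha/\rho_g\rfloor$. Then $\tilde\Omega_{g,k}=1$ on the window of that block.

With $\Gamma_{\alpha,j}=\Gamma(z_{\alpha,j}/(A_\alpha r_\alpha))$, define
$$m=m_0(s)+\sum_{\alpha,j}A_\alpha^2\,\Omega_{\alpha,j}(s)\,\Gamma_{\alpha,j},\qquad W=\sum_{\alpha,j}A_\alpha^2r_\alpha\Gamma_{\alpha,j},$$
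$$P_i^\lambda=a_i\sum_j\Omega_{\alpha,j}(s)\,\Gamma\Big(\frac{y_{g,\lfloor jr_\alpha/\rho_g\rfloor}}{w_g\rho_g}\Big)\,\lambda\Psi\Big(\frac{z_{\alpha,j}}\lambda\Big)\qquad(\alpha=\alpha(i),\ g=g(i)),$$
$$U_1=\Gamma(8m)\sum_{g,k}w_g^2\,\tilde\Omega_{g,k}(s)\,\Psi\Big(\frac{y_{g,k}}{w_g}\Big),\qquad U_2=\sum_{g,k}w_g\tilde\Omega_{g,k}(s)\int_0^{y_{g,k}}\Big[\Gamma\Big(\frac u{w_g}\Big)-\Gamma\Big(\frac u{2w_g\rho_g}\Big)\Big]du.$$
For a small universal $\theta\in(0,1]$, the hard function is
$$\begin{aligned}F={}&\frac s2-\int_0^sm_0-\sum_{\alpha,j}A_\alpha^2\Gamma_{\alpha,j}\int_{-\infty}^s\Omega_{\alpha,j}+\int_0^W\Gamma(u/K)\,du\\&+\sum_{\alpha,j}A_\alpha^2r_\alpha\,\chi\Big(\frac{z_{\alpha,j}}{A_\alpha r_\alpha}\Big)+\sum_{g,k}w_g^2\,\chi\Big(\frac{y_{g,k}}{w_g}\Big)-\theta\Big(U_1+U_2+\sum_iP_i^{A_{\alpha(i)}r_{\alpha(i)}}\Big).\end{aligned}$$
The *private part* of client $i$ is $\varphi_i=-\theta P_i^{na_i}$. For clients outside the design, $\varphi_i=0$.

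**Lemma 7.**

1. *We have $F(0)-\inf F\lesssim K$ and $\|\nabla\varphi_i\|\lesssim a_i$. The Hessians of $F$ and $n\varphi_i$ have norm $O(1)$, and $\sup\|\nabla F\|$ is finite.*
2. *Suppose that $W\le K$, and that $m=0$ or $s\le Z$. Then all partial derivatives of $F$ in hidden coordinates are nonpositive. The vector formed by $\partial_sF$ and the partial derivatives in hidden coordinates of value at most $2K$ has norm at least $\theta/8$.*

*Proof of 1.* The first two terms of $F$ sum to at least $-1$. The third is at least $-W$, and the fourth is at least $W-2K$. The $\chi$ terms are nonnegative. Each $s$ lies in at most two windows per track and five per class, so the last bracket lies in $[0,O(K)]$. Since $F(0)\le0$, the gap is $O(K)$. There are finitely many terms, each with bounded gradient.

For the Hessian we use one observation. Consider $c$ times a fixed function, with bounded second derivatives, of at most three scaled variables $u_l/\lambda_l$. Its Hessian lies between $\pm O(c)\,\mathrm{diag}(\lambda_l^{-2})$.

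- A summand of the third term has $c=A_\alpha^2r_\alpha$. It contributes $O(1)$ to its own block. It contributes $O(A_\alpha^2)$ to $s$, and only inside its window. The same observation bounds the Hessians of $m$, $W$ and the $\chi$ terms.
- A summand of $P_i^{A_\alpha r_\alpha}$ has $c=a_iA_\alpha r_\alpha$. Inside its window, it contributes $O(a_iA_\alpha)$ to $s$, $O(a_i/A_\alpha)$ to its block and $O(a_iA_\alpha/w_g^2)$ to its key. For each variable, these contributions sum to $O(1)$.
- Since $\sum A_\alpha^2=\sum w_g^2=1$, both factors of $U_1$ have value, gradient and Hessian $O(1)$.
- A summand of $U_2$ has second derivatives $O(w_g^2)$, $O(w_g)$ and $O(1)$ in $(s,s)$, $(s,y)$ and $(y,y)$. The sum therefore has Hessian $O(1)$.
- Since $\Gamma\ge0$ and $\Gamma''$ is bounded, we have $(\Gamma')^2\lesssim\Gamma$. Hence $\|\nabla W\|^2\lesssim W$. As $\Gamma'(W/K)=0$ for $W\ge2K$, the fourth term has Hessian $O(1)$.

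A summand of $\varphi_i$ has $c=\theta na_i^2$, and all its scales are at least $na_i$ by (10). This gives both bounds on $\varphi_i$.

*Proof of 2.* When $W\le K$, the fourth term has zero gradient. Every other term is nonincreasing in every hidden coordinate, so no cancellation occurs in these derivatives.

Let $\gamma$ be the norm in question. The $s$-derivative of the last bracket is $O(1)$, so we can fix $\theta$ such that $|\partial_sF-(\frac12-m)|\le\frac18$. If $m\notin[\frac14,\frac34]$, then $\gamma\ge\frac18$.

Otherwise $0\le s\le Z$ and $\Gamma(8m)=1$. Let $\mathcal B$ be the set of blocks with $\Omega_{\alpha,j}(s)>0$ and $z_{\alpha,j}<2A_\alpha r_\alpha$. Then
$$\frac14\le\sum_{\alpha,j}A_\alpha^2\Omega_{\alpha,j}(1-\Gamma_{\alpha,j})\le\sum_{(\alpha,j)\in\mathcal B}A_\alpha\Omega_{\alpha,j}\sum_{i\in\alpha}a_i.\tag{11}$$
Call a key *set* if $y_{g,k}\ge2w_g\rho_g$. We split the last sum according to whether the key of $(\alpha,j)$ for client $i$ is set.

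For a block in $\mathcal B$, we have $|\partial F/\partial z_{\alpha,j}|\ge\theta\,\Omega_{\alpha,j}\sum_{i:\text{ key set}}a_i$. This follows from $\Psi'=1$ when $z_{\alpha,j}\ge-2A_\alpha r_\alpha$, and from the $\chi$ term otherwise. By Cauchy–Schwarz, set keys contribute at most $\sqrt2\,\gamma/\theta$ to (11).

An unset key with $\tilde\Omega_{g,k}=1$ has $|\partial F/\partial y_{g,k}|\ge\theta w_g$. This comes from $\chi$ below $-2w_g$, from $U_1$ on $[-2w_g,2w_g]$, and from $U_2$ on $[2w_g,2w_g\rho_g]$. A whole class contributes at most $w_g^2$ to (11), so unset keys contribute at most $\gamma^2/\theta^2$.

Thus $\frac14\le\sqrt2\,\gamma/\theta+\gamma^2/\theta^2$, which gives $\gamma\ge\theta/8$. ∎

### C.2 Randomized Algorithms

For each hidden coordinate $e$, draw an index $J_e$ uniformly from $\{1,\dots,D\}$, independently. The optimization variable is $(s,x)$, where $x$ has one entry for each pair $(e,J)$. The starting point is $0$.

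Let $\varrho(x)=x/\sqrt{1+\|x\|^2/R^2}$. We evaluate $F$ and $\varphi_i$ at the hidden values $\xi_e=\varrho(x)_{e,J_e}$, and set
$$f=F+\frac{\|x\|^2}{2\sqrt R},\qquad f_i=f-\sum_j\varphi_j+n\varphi_i,\qquad g_i=\nabla\Big(f-\sum_j\varphi_j\Big)+\frac\zeta{p_i}\,n\nabla\varphi_i .$$
Here $\zeta$ is Bernoulli with parameter $p_i=\min\{1,(na_i/\sigma)^2\}$. We take $p_i=1$ if $\sigma=0$ or if $i$ is outside the design.

The Jacobian of $\varrho$ has norm at most one and is $O(1/R)$-Lipschitz. For large $R$, Lemma 7 therefore gives A1–A3 up to a universal factor. It also gives A4 if $\max_ina_i\le M$.

For large $R$, the hypotheses of Lemma 7(2) imply $\|\nabla f\|\ge\theta/16$. Indeed, if $\|x\|\ge R^{3/4}$, the quadratic term dominates the gradient. Otherwise the Jacobian is $I+O(R^{-1/2})$. On a coordinate with $\xi_e\le2K$, the quadratic term then adds at most $O(K/\sqrt R)$ to a nonpositive derivative.

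Consider a task with clock value $s$. We declare that its answer *reveals* coordinates by two rules.

- **Keys.** If $s<1$, or if $s$ lies in the window of a block revealed by the sending time, the answer reveals all keys whose windows contain $s$.
- **Blocks.** If the answer comes from client $i$ and $\zeta=1$, it reveals the blocks of track $\alpha(i)$ whose windows contain $s$ and whose keys for $i$ were revealed by the sending time. There are at most two.

Let $W^*$ be the sum of $A_\alpha^2r_\alpha$ over all blocks revealed before the output. Let $Y(t)$ be the maximum of $1$ and the right endpoints of the windows of the blocks revealed by time $t$. Since $\sum A_\alpha^2=1$, we have $W^*\le Y(T)$.

A key revealed by time $t$ has $(k-2)\rho_g\le Y(t)$, and the windows of its blocks end before $(k+2)\rho_g$. Consequently,
$$\text{a task sent to }i\text{ at time }t\text{ only reveals blocks whose windows end by }Y(t)+4\rho_{g(i)}.\tag{12}$$

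**Lemma 8.** *If $D$ is large and $\mathbb P(W^*>K)\le\frac14$, then $\mathbb E\|\nabla f(\hat x)\|^2\ge\theta^2/512$.*

*Proof.* Fix $\nu>0$ smaller than every $A_\alpha$, $w_g$ and $na_i$. Call a query or the output a *guess* if $|\xi_e|>\nu$ for some coordinate $e$ that is unrevealed at that time.

Suppose that a query is not a guess. Then its answer does not depend on the indices of the coordinates that remain unrevealed:

- Near zero, $F$ and the $\varphi_i$ depend on a key only through $U_1$, which the first rule covers.
- Near zero, $F-\sum_j\varphi_j$ does not depend on a block, because $\lambda\Psi(z/\lambda)$ has slope one there for both values of $\lambda$. The second rule covers the dependence through $\varphi_i$.

Consider the modified run in which each answer treats these remaining coordinates as the constant zero. In that run, the unrevealed indices are conditionally uniform given the history. It coincides with the true run up to the first guess.

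At most $R^2/\nu^2$ entries of $\varrho(x)$ exceed $\nu$ in modulus. So the probability of a guess among the first $Q$ tasks and the output is at most $(Q+1)R^2/(\nu^2D)\le\frac18$. By Markov's inequality, more than $Q$ tasks are sent with probability at most $\frac18$.

With probability at least $\frac12$, there is thus no guess, at most $Q$ tasks are sent, and $W^*\le K$. On this event, (12) gives $Y\le Z$. The output then has $W\le K$, and either $m=0$ or $s\le Z$. Hence $\|\nabla f(\hat x)\|\ge\theta/16$. ∎

The expectation includes the indices $J_e$, so some fixed choice of them satisfies the same bound. It remains to find a suitable design when one of the conditions fails.

### C.3 Necessity of (C1)

Use the construction for a single client, with $a=r=\rho=1$. Give its objective and its oracle to all $n$ clients, so that A4 holds with $M=0$.

Call a client *fast* if $K_\epsilon\ell_i\le T$. Let $X(t)$ count the answers with $\zeta=1$ received from fast clients by time $t$. If (C1) fails, then
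$$\mathbb EX(T)\le\min\{1,\sigma^{-2}\}K_\epsilon(1+\sigma_\epsilon^2)\le2K/\beta.$$
Any other answer takes more than $T/K_\epsilon$ to return. Induction over the answers, using (12), gives $Y(t)\le1+4X(t)+4K_\epsilon t/T$. Hence $\mathbb EW^*\le1+12K/\beta\le K/4$, and Lemma 8 applies.

In the remaining cases $k_\epsilon<n$. It follows that $\mu\ge1$ and $k_\epsilon+1>n/M_\epsilon\ge10n/M$.

### C.4 Necessity of (C2) and (C3)

Let $H_i=K/(8\bar N_i)=\beta h_i/8$. We look for disjoint tracks with periods $r_\alpha\in[1,\mu]$ such that
$$r_\alpha\min\Big\{1,\frac{r_\alpha^2}{\sigma^2}\Big\}\sum_{i\in\alpha}\frac1{H_i}\le1\ \text{ for each }\alpha,\qquad\sum_\alpha|\alpha|^2r_\alpha^2\ge n^2.\tag{13}$$
Given such tracks, start from $a_i=r_{\alpha(i)}/n$ and scale the amplitudes down until $\sum A_\alpha^2=1$. Use a single class, with $\rho=K$ and $w=1$. Then (10) and A4 hold. Moreover,
$$\mathbb EW^*\le\sum_\alpha2A_\alpha^2r_\alpha\sum_{i\in\alpha}p_i\bar N_i\le K/4,$$
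so Lemma 8 applies.

**If (C2) fails.** Then $\sum_{k>k_\epsilon}H_{(k)}\min\{H_{(k)},M\}>4n^2$. Clients with $H_i<1$ contribute at most $n$. If $\sum_{1\le H_i\le\mu}H_i^2\ge n^2$, singleton tracks with periods $H_i$ satisfy (13).

Otherwise, clients with $H_i>\mu$ contribute more than $2n^2$. If $\mu=n$, one such client with period $n$ suffices.

If $\mu=M$, list all clients with $H_i>M$ by decreasing $H_i$. Cut the list greedily into maximal tracks with $\sum_{i\in\alpha}M/H_i\le1$, and give each track period $M$. Let $s_1,s_2,\dots$ be their sizes. If $s_1\ge n/M$, then (13) holds.

If not, the first track only contains ranks at most $k_\epsilon$. By maximality, every client of track $j+1$ has $H_i/M<s_j+1$, so $s_{j+1}\le s_j$. Therefore
$$2n^2<M^2\sum_js_{j+1}(s_j+1)\le2M^2\sum_js_j^2,$$
which is (13).

**If (C3) fails.** For each power of two $q$ with $(k_\epsilon+1)/2<q\le n$, form a track $\alpha_q$ from the ranks in $(q/2,q]$. Give it period $r_q=(\sigma^2H_{(q)}/q)^{1/3}$. The first part of (13) holds, and
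$$\sum_{q\le k<2q}k^{1/3}(\sigma^2H_{(k)})^{2/3}\le2^{1/3}q^2r_q^2\le6|\alpha_q|^2r_q^2.$$
These ranges cover all $k>k_\epsilon$, and $\sigma^2H_i=\beta^2\sigma_\epsilon^2h_i/8$. Hence $\sum_q|\alpha_q|^2r_q^2\ge2n^2$.

Discard the tracks with $r_q<1$, which contribute at most $n^2$. If all remaining periods are at most $\mu$, we are done. Otherwise, keep one track with $r_q>\mu$ and reduce its period to $\mu$. Its size is at least $\max\{1,(k_\epsilon+1)/4\}\ge n/\mu$, so (13) holds.

### C.5 Necessity of (C4)

Let $v=(K-1)/T$. It suffices to find a design with $na_i\le\mu$ and $4\rho_{g(i)}\le v\ell_i$ for all $i$. Indeed, (12) then gives $Y(t)\le1+vt$ by induction over the answers, so $W^*\le K$.

Take the latency classes that define $\Phi_\epsilon$, and set $\rho_g=v2^g/4$.

Suppose first that a nonempty class has $\rho_g>\mu$. Then the $k_\epsilon+1$ slowest clients all satisfy $v\ell_i\ge4\mu$. Put them in one track and one class, with $r=\rho=\mu$ and $a_i=1/(k_\epsilon+1)\le\mu/n$. This design has the required properties.

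Otherwise, let $\tilde c_g=\rho_gn_g/n=vc_g/4$, and take an optimal family $\mathcal I$ in (2). Since (C4) fails, the restriction of $\tilde c$ to each $I\in\mathcal I$ has Euclidean norm at least $v\Phi_\epsilon/4\ge\beta/8$.

Discard the empty classes and those with $\rho_g<1$. Their $\tilde c_g$ sum to at most one, so each $I$ retains a norm $\Theta_I\ge1$.

Choose numbers $0<A_I\le2^{-\mathrm{len}(I)}$ with $\sum_IA_I^2=1$, which is possible by admissibility. Form one track from the remaining clients of each $I$, with period $r_I$ equal to their smallest $\rho_g$. For a client in class $g\in I$, set
$$a_i=\frac{A_I\tilde c_g^2}{\Theta_I^2n_g}.$$
The track then has total amplitude $A_I$, and $w_g=A_I\tilde c_g/\Theta_I$. Finally,
$$na_i=\frac{w_g\rho_g}{\Theta_I}\le w_g\rho_g\le2^{-\mathrm{len}(I)}\rho_g\le r_I\le\mu.$$
Thus (10) holds, and the proof of Theorem 2 is complete. ∎

## D Proofs of Corollaries 3 and 4 and Theorem 5

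Under (3), at all accuracies within a fixed factor of $\epsilon$, we have $k_\epsilon=0$. Condition (C1) may be omitted, and (C2) is equivalent to $\sum_ih_i^2\le n^2$. A constant factor in $\epsilon$ changes both closed forms by a constant factor.

**Corollary 3.** With large budgets, $h_i=K_\epsilon\tau_i/T$. Conditions (C4) and (C3) give the two terms. Condition (C2) reads $T\ge K_\epsilon(\sum_i\tau_i^2)^{1/2}/n$. It follows from (C4) up to a constant, because $\tau_{(k)}\le\ell_{(k)}\le4n\Phi/k$. ∎

**Corollary 4.** With a long deadline, $\bar N=N$. Index the clients by decreasing $\mathcal E_k$. Conditions (C2) and (C3) are symmetric in $N$, so by the rearrangement inequality we may assume that $N_k$ is nondecreasing. Hölder's inequality gives
$$\sum_k\mathcal E_k^{2/3}\le\Big(\sum_k\mathcal E_kN_k\Big)^{2/3}\Big(\sum_kN_k^{-2}\Big)^{1/3},\qquad\sum_kk^{1/5}\mathcal E_k^{2/5}\le\Big(\sum_k\mathcal E_kN_k\Big)^{2/5}\Big(\sum_kk^{1/3}N_k^{-2/3}\Big)^{3/5}.$$
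Together with (C2) and (C3), these yield the two terms as lower bounds. Equality holds for $N_k\propto\mathcal E_k^{-1/3}$ and for $N_k\propto k^{1/5}\mathcal E_k^{-3/5}$, respectively. Both sequences are nondecreasing, and the sum of the two optimal allocations satisfies both conditions. ∎

**Theorem 5.** By Theorem 2, both pairs satisfy (C2)–(C4) at accuracy $\epsilon_1=2C\epsilon$. Let $h$ and $h'$ be their vectors at this accuracy. The pair $(N\wedge N',T\wedge T')$ has $h_i''=\max\{h_i,h_i'\}$, so
$$h''_{(k)}\le\max\big\{h_{(\lceil k/2\rceil)},h'_{(\lceil k/2\rceil)}\big\}.$$
Its sums in (C2) and (C3), restricted to $k>2k_{\epsilon_1}$, are therefore $O(n^2)$.

Let $\epsilon_2$ be a large universal multiple of $\epsilon_1$. Then $k_{\epsilon_2}\ge2k_{\epsilon_1}$, and (C2) and (C3) hold at accuracy $\epsilon_2$. Condition (C4) holds for $T\wedge T'$, because $K_\epsilon$ and $\Phi_\epsilon$ are nonincreasing in $\epsilon$. For large $C'$ we have $M_{\epsilon_2}\ge C$, so Theorem 2 gives error at most $C\epsilon_2$.

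For the last claim, apply this to a nearly time-optimal pair and a nearly energy-optimal pair at accuracy $\epsilon/C'$, and use Corollaries 3 and 4. ∎

## E Proof of Proposition 6

Computations at client $i$ finish at rate at most $1/\tau_i$. The expected number of its answers received before the output is thus at most $\bar N_i$. Sections C.2 and C.4 use no other property of the service times, apart from their independence from the instance and the data samples. This proves necessity.

For sufficiency, run the algorithm of Section B with the enlarged latencies. The CS pauses its schedule whenever a batch is late. The law of the iterates and the number of tasks are unchanged.

Consider a batch of $q$ tasks for client $i$, with allotted time $a=d_i\delta/2$. We have $a\ge1000\,\ell_i(1+\log(n\ell_i/\tau_i))$, and (7) gives $q\tau_i\le a/8$. The batch's duration $X$ is at most the largest downlink time, plus the sum of the computation times, plus the largest uplink time. Therefore
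$$\mathbb E\,e^{X/(2\ell_i)}\le(2q)^2e^{q\tau_i/\ell_i}\le4(\ell_i/\tau_i)^2e^{2q\tau_i/\ell_i},$$
and
$$\mathbb E(X-a)^+\le2\ell_i\,\mathbb E\,e^{(X-a)/(2\ell_i)}\le8\ell_i(\ell_i/\tau_i)^2e^{-a/(4\ell_i)}\le a/n.$$
Client $i$ has at most $T/a$ batches. The expected total pause is thus at most $T$, and the expected running time is at most $2T$.

Finally, if $(N,T)$ satisfies (C2)–(C4) at accuracy $\epsilon$, then $(N,T/2)$ satisfies them at accuracy $2\epsilon$. Running the algorithm for that pair meets the deadline in expectation. ∎
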